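# The objective general index under prescribed margins: consistency threshold and exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bando, Sei and Yata proved that the sample weight of the objective general index is consistent for multivariate normal data if the rescaled variances are bounded and $p^2\log p/n\to0$. They asked whether this rate is the best possible. We show that it is exactly the threshold for uniform weak consistency when each variable is normal but the copula is arbitrary. If the rescaled variances are at most $M$ and $p\to\infty$, no estimator is uniformly consistent unless $p^2\log p/n\to0$. When this condition holds, the minimax risk under a bounded version of their squared loss is $(2M+o(1))p^2\log p/n$, and the sample weight attains it. Strong consistency costs one more logarithmic factor. We also find the threshold for every symmetric marginal law with finite variance.

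## 1 Introduction

A ranking of universities, regions or athletes usually comes from a weighted sum of $p$ scores. The objective general index (OGI) of Sei [12] chooses the weights so that all weighted scores have the same covariance with the sum. Before they are added, scores are often put on a common scale, such as percentiles or normal scores. This fixes the law of each variable and leaves the dependence free.

Bando, Sei and Yata [1] studied the weight computed from $n$ multivariate normal observations. Let $\tilde\Sigma=(\tilde\sigma_{ij})$ be the covariance matrix of the weighted scores. They obtained weak consistency when $p\operatorname{tr}\tilde\Sigma/n\to0$, and strong consistency when $\max_i\tilde\sigma_{ii}=O(1)$ and $p^2\log p/n\to0$. They left optimality open. Under joint normality, their first result already removes the logarithm from the second if convergence in probability is enough.

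We determine how far these results extend when only the margins are prescribed. For normal margins the logarithm cannot be removed by any estimator. Over the class $\operatorname{tr}\tilde\Sigma\le T$, with $p\ge3$ and $T\ge6$, the necessary and sufficient condition for uniform consistency is $pT\log T/n\to0$. If also $p,T\to\infty$, the minimax risk is asymptotic to $2pT\log T/n$. The lower bounds remain valid when a common factor of the weights, which does not affect the ranking, is ignored.

The journal version [2] of [1] gives further sufficient conditions through random matrix theory. We have not had access to its full text, so our comparisons refer to [1]. Sei [13] predicted by the replica method that the sample weight is inconsistent when $n/p$ has a finite limit. We know of no earlier lower bound for arbitrary estimators of the weight.

Our populations build on two familiar devices. One is to attach random signs to a normal variable [7]. The other, from risk aggregation, is to let variables cancel in the bulk and move together in the tail [3, 15]; see also [6]. Those works bound the distribution of a sum, whereas we bound the information that a sample carries about the weight.

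Section 2 defines the model and the risk. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Problem setting

Operations on vectors are coordinatewise, $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi=I-\mathbf 1\mathbf 1^\top/p$. We write $\mathrm E[X;E]$ for $\mathrm E[X1_E]$.

A positive semi-definite matrix $A$ is *strictly copositive* if $v^\top Av>0$ for all nonzero $v\ge0$. In that case $Av=\mathbf 1/v$ has a unique positive solution [5], which we denote by $w(A)$.

Fix a symmetric law $F$ with variance one, and let $Z\sim F$. A population *has margins $F$* if it is the law of a vector $x\in\mathbb R^p$ with a strictly copositive covariance matrix $\Sigma=(\sigma_{ij})$ and $x_i/\sqrt{\sigma_{ii}}\sim F$ for all $i$. Its objective weight is $w=w(\Sigma)$. The matrix $\tilde\Sigma=(w_iw_j\sigma_{ij})$ has the equisum property $\tilde\Sigma\mathbf 1=\mathbf 1$.

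**Definition 1.** Among the populations with margins $F$, let
$$\mathcal P(T)=\{\operatorname{tr}\tilde\Sigma\le T\},\qquad \mathcal P^{\max}(T)=\{\max_i\tilde\sigma_{ii}\le T/p\}\subset\mathcal P(T).$$

These classes correspond to the two theorems of [1]. Throughout, $p\ge3$ and $T\ge6$, and both may depend on $n$.

Given independent observations $x_{(1)},\dots,x_{(n)}$, put $S=n^{-1}\sum_tx_{(t)}x_{(t)}^\top$. The sample weight is $\hat w=w(S)$. It is given an arbitrary positive value if $S$ is not strictly copositive. For an estimator $v$ with positive coordinates, define
$$l(v)=\|v/w-\mathbf 1\|,\qquad l_0(v)=\min_{t>0}l(tv)\le l(v).$$
The first loss is that of [1]. The second ignores a common factor. Since $\hat w$ need not have moments, we use the bounded risks
$$R(v)=\mathrm E\Big(\frac{l(v)}{1+l(v)}\Big)^2,\qquad R_0(v)=\mathrm E\Big(\frac{l_0(v)}{1+l_0(v)}\Big)^2 .$$

An estimator is *consistent* on a class if its loss tends to zero in probability along every sequence of populations from the class. It is *strongly consistent* if the convergence is almost sure, however the samples for different $n$ are coupled.

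The marginal law enters through $Y=TZ^2$ and $\Psi(y)=\mathrm E[Y;Y>y]$. Put
$$K(L)=\int_0^L\min\{1,\Psi(y)\}\,dy,\qquad K=K(\infty),\qquad V=\min_{\lambda\ge0}\Big\{\lambda+\frac14\mathrm E(Y-\lambda)_+^2\Big\}.\tag{1}$$
The quantities $K$ and $V$ are finite if $\mathrm EZ^4<\infty$.

## 3 Main results

We begin with weak consistency, which needs no assumption on $F$ beyond those of Section 2.

**Theorem 1.** *Let $r=(p/n)K(n/\sqrt p)$. If $r\le1/2$, then*
$$\sup_{\mathcal P(T)}\mathrm E\frac{l(\hat w)}{1+l(\hat w)}\le6\sqrt r.$$
*For every $n$ and every estimator $v$, some population in $\mathcal P^{\max}(T)$ satisfies*
$$\mathrm P\Big(l_0(v)\ge\frac{\min(r,1)}{120}\Big)\ge\frac1{4e}.$$
*Hence, for either class and either loss, a consistent estimator exists if and only if $r\to0$, and then $\hat w$ is consistent.*

The main theorem gives the exact risk.

**Theorem 2.** *Suppose $\mathrm EZ^4<\infty$. Then $V\le K\le4V$, and $\sup_{\mathcal P(T)}R(\hat w)\le pK/n$ for all $n$. Suppose further that $p\to\infty$, $pV/n\to0$, and*
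$$\mathrm E[Y^2;\,Y>\kappa\sqrt{nV}]=o(V)\quad\text{for every }\kappa>0.\tag{2}$$
*Then, with the suprema taken over either class,*
$$\inf_v\sup R_0(v)\sim\sup R_0(\hat w)\sim\frac{pV}{n}.$$

For normal margins we also determine the tail probability, up to the constant in the exponent.

**Theorem 3.** *Let $F=N(0,1)$ and $0<\varepsilon\le1/120$. Every population in $\mathcal P(T)$ satisfies*
$$\mathrm P(l(\hat w)\ge\varepsilon)\le2\exp\Big(-\frac{n\varepsilon^2}{480\,pT\log T}\Big).$$
*For every estimator $v$, some population in $\mathcal P^{\max}(T)$ satisfies*
$$\mathrm P(l_0(v)\ge\varepsilon)\ge\frac14\exp\Big(-\frac{7200\,n\varepsilon^2}{pT\log T}\Big).$$

Thus a consistent estimator exists exactly when $pT\log T/n\to0$. By the two Borel–Cantelli lemmas, a strongly consistent estimator exists exactly when
$$\sum_n\exp\Big(-\frac{cn}{pT\log T}\Big)<\infty\quad\text{for all }c>0.\tag{3}$$
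In both cases $\hat w$ is such an estimator. For the necessity of (3), take independent samples for different $n$.

**Corollary 1.** *Fix $M>0$ and let $p\to\infty$. On the class of populations with normal margins and $\max_i\tilde\sigma_{ii}\le M$, the following hold for both losses.*

*(a) A consistent estimator exists if and only if $p^2\log p/n\to0$.*

*(b) In that case, the minimax risk and the maximum risk of $\hat w$ both equal*
$$(2M+o(1))\frac{p^2\log p}{n}.$$

*(c) If $p^2(\log p)^2/n\to0$, then $\hat w$ is strongly consistent. If $n=O(p^2(\log p)^2)$, no estimator is.*

In particular, with normal margins the hypotheses of [1, Theorem 2] still give weak consistency, but they no longer give strong consistency.

## 4 Examples

### 4.1 Uncorrelated normal variables

The logarithm appears even when $\Sigma=I$. Let $p$ be even and $Z\sim N(0,1)$, and choose $\tau$ with $\mathrm E[Z^2;Z^2>\tau]=1/p$. Then $\tau\sim2\log p$. Let $s$ be independent of $Z$ and uniform on the sign vectors with sum zero. Put
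$$x=Z\mathbf 1\ \text{ if }Z^2>\tau,\qquad x=Zs\ \text{ otherwise}.$$
Each coordinate is standard normal, and
$$\Sigma=\frac1p\mathbf 1\mathbf 1^\top+\Big(1-\frac1p\Big)\frac p{p-1}\Pi=I.$$
Moreover $S\mathbf 1=\alpha\mathbf 1$ with $\alpha=(p/n)\sum_tZ_t^21\{Z_t^2>\tau\}$. Hence $\hat w=\alpha^{-1/2}\mathbf 1$ when $\alpha>0$.

The variable $\alpha$ has mean one and variance asymptotic to $2p\log p/n$. Its Lyapunov ratio is $O(\sqrt{p\log p/n})$. If $n/(p^2\log p)\to c\in(0,\infty)$, it follows that
$$l(\hat w)^2=p(\alpha^{-1/2}-1)^2\to\chi_1^2/(2c)\quad\text{in distribution}.$$
For $N(0,I)$, which has the same margins and covariance matrix, the loss tends to zero at these sample sizes by [1, Theorem 1].

### 4.2 Other margins

For $T=Mp$ with $M$ fixed and $p\to\infty$, Theorem 1 gives the following thresholds. Each law is scaled to have variance one.

| Margins | A consistent estimator exists if and only if |
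|---|---|
| bounded | $p^2=o(n)$ |
| normal | $p^2\log p=o(n)$ |
| Laplace | $p^2(\log p)^2=o(n)$ |
| $t_\nu$, $\nu>4$ | $p^{(2\nu-2)/(\nu-2)}=o(n)$ |
| $t_\nu$, $2<\nu<4$ | $p^{3\nu/(2\nu-4)}=o(n)$ |

To check this, let $y_*=\inf\{y:\Psi(y)\le1\}$ and $L=n/\sqrt p$. If $L\le y_*$, then $r=\sqrt p$. Otherwise $y_*\le K(L)\le K$. In the first four rows, $K$ and $y_*$ have the same order, namely $T$, $T\log T$, $T(\log T)^2$ and $T^{\nu/(\nu-2)}$. In the last row, $y_*\asymp T^{\nu/(\nu-2)}$ and $K(L)\asymp L(y_*/L)^{(\nu-2)/2}$ for $L\ge y_*$.

## 5 Proofs

### 5.1 Preliminaries

The first lemma is an elementary perturbation bound, for which we claim no novelty.

**Lemma 1.** *Let $A$ be positive semi-definite, and suppose $b=A\mathbf 1-\mathbf 1$ has $\|b\|<1$. Then $A$ is strictly copositive, and $\delta=w(A)-\mathbf 1$ satisfies*
$$\frac{\|\delta\|}{1+\|\delta\|}\le\|b\|,\qquad (I+A)\delta=-b+\frac{\delta^2}{\mathbf 1+\delta}.$$

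*Proof.* Suppose $v\ge0$ and $v^\top Av=0$. Then $Av=0$, so $v^\top A\mathbf 1=0$. Since $A\mathbf 1$ is positive, $v=0$.

The equation for $w(A)$ reads $A\delta+\delta/(\mathbf 1+\delta)=-b$, which is the stated identity. Taking the inner product with $\delta$ gives $\|\delta\|^2/(1+\|\delta\|)\le\|\delta\|\|b\|$. ∎

Next we rewrite $K(L)$ in the manner of the dual formulas for expected shortfall [11]. With $y_*=\inf\{y:\Psi(y)\le1\}$, Fubini's theorem gives
$$K(L)\le\lambda+\mathrm E[Y(Y\wedge L-\lambda)_+]\quad(\lambda\ge0),\qquad\text{with equality at }\lambda=y_*\wedge L.\tag{4}$$
Let $q_*=q_*(Y)$ be $1$ for $Y>y_*$ and $0$ for $Y<y_*$. Choose its value at $y_*$ in $[0,1]$ so that $\mathrm E[Yq_*]=1$. Then $\mathrm E[Yq_*;Y>y]=\min\{1,\Psi(y)\}$, and therefore
$$\mathrm E[Yq_*(Y\wedge L)]=K(L).\tag{5}$$
The inequalities $y(y-2\lambda)_+\le(y-\lambda)_+^2\le y(y-\lambda)_+$ and (4) give $V\le K\le4V$.

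For normal margins, $\Psi(y)=T\,\mathrm P(\chi_3^2>y/T)\ge Te^{-y/(2T)}$. Hence
$$K\ge y_*\ge2T\log T.\tag{6}$$

### 5.2 Upper bounds

Take a population in $\mathcal P(T)$. By scale invariance we may assume $\Sigma\mathbf 1=\mathbf 1$. Put
$$G=\mathbf 1^\top x,\qquad U=G^2/p,\qquad N=\|x\|^2,\qquad b=S\mathbf 1-\mathbf 1.$$
Then $b$ is the average of $n$ independent copies of the centered vector $Gx-\mathbf 1$, and
$$0\le U\le N,\qquad \mathrm EU=1,\qquad\|Gx\|^2=pUN,\qquad\|\Pi Gx\|^2=pU(N-U).$$
The variable $N$ is at most $T$ times a convex combination of the $x_i^2/\sigma_{ii}$. By Jensen's inequality,
$$\mathrm E\psi(N)\le\mathrm E\psi(Y)\quad\text{for nondecreasing convex }\psi.\tag{7}$$
Lemma 1 gives
$$\frac{l(\hat w)}{1+l(\hat w)}\le\|b\|,\tag{8}$$
an inequality that is trivial when $\|b\|\ge1$.

*Upper bound of Theorem 1.* Let $L=n/\sqrt p$ and $\lambda=y_*\wedge L$. Then $\lambda\le K(L)=rL/\sqrt p\le L/2$. Let $\psi(y)=y(y-\lambda)_+$ on $[0,2L]$, continued along its tangent beyond $2L$. For $y>L$ we have $\psi(y)\le4Ly\le8y(L-\lambda)$. Thus $\psi(y)\le8y(y\wedge L-\lambda)_+$ for all $y\ge0$. By (7) and (4),
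$$\mathrm E[UN;N\le2L]\le\lambda+\mathrm E\psi(N)\le8K(L).$$
Also $L\min\{1,\Psi(L)\}\le K(L)\le L/2$, so $\Psi(L)\le r/\sqrt p$. By (7) again,
$$\mathrm E[\|Gx\|;N>2L]\le2\sqrt p\,\mathrm E(N-L)_+\le2\sqrt p\,\Psi(L)\le2r.$$
Split $Gx$ according to whether $N\le2L$, and center both parts. This gives $\mathrm E\|b\|\le\sqrt{8r}+4r\le6\sqrt r$. Now use (8). ∎

*Upper bounds of Theorem 2.* For $\lambda\ge0$,
$$UN\le\lambda U+N(N-\lambda)_+,\qquad U(N-U)\le\lambda U+\tfrac14(N-\lambda)_+^2.\tag{9}$$
By (7) and (4), $\mathrm E[UN]\le K$ and $\mathrm E[U(N-U)]\le V$. Hence $R(\hat w)\le\mathrm E\|b\|^2\le pK/n$ and $\mathrm E\|\Pi b\|^2\le pV/n$.

Let $\alpha=\mathbf 1^\top S\mathbf 1/p$, the sample mean of $U$. If $\alpha>0$, then $(S/\alpha)\mathbf 1-\mathbf 1=\Pi b/\alpha$. Lemma 1 applied to $S/\alpha$ shows that $l_0(\hat w)/(1+l_0(\hat w))\le\|\Pi b\|/\alpha$. Since $\mathrm EU^2\le K\le4V$, Chebyshev's inequality gives
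$$R_0(\hat w)\le\frac{pV}{n(1-\kappa)^2}+\frac{4V}{n\kappa^2}\qquad(0<\kappa<1).$$
With $\kappa=p^{-1/3}$, this is $(1+o(1))pV/n$. ∎

*Upper bound of Theorem 3.* We use the following Bernstein inequality [9, 10]. If i.i.d. centered vectors $W_t$ in a Hilbert space satisfy $\mathrm E\|W_t\|^k\le\frac12k!\,\sigma^2B^{k-2}$ for all $k\ge2$, then
$$\mathrm P\Big(\Big\|\frac1n\sum_tW_t\Big\|\ge\eta\Big)\le2\exp\Big(-\frac{n\eta^2}{2(\sigma^2+B\eta)}\Big).$$
By (7), $\mathrm E[Ue^{N/(4T)}]\le\mathrm E[Ye^{Y/(4T)}]=2^{3/2}T$. Put $D=10T\log T$. Jensen's inequality for the probability measure $U\,d\mathrm P$ gives
$$\mathrm E[Ue^{N/D}]\le(2^{3/2}T)^{4T/D}\le2,$$
where we used $T\ge6$. Thus $\mathrm E[UN^j]\le j!D^j$ for $j\ge1$. For $k\ge2$ it follows that
$$\mathrm E\|Gx-\mathbf 1\|^k\le2^kp^{k/2}\,\mathrm E[UN^{k-1}]\le\tfrac12k!\,(4pD)(2\sqrt pD)^{k-2}.$$
By (8), $l(\hat w)\ge\varepsilon$ implies $\|b\|\ge\varepsilon/2$. This event has probability at most $2\exp(-n\varepsilon^2/(48pD))$. ∎

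### 5.3 Lower bounds of Theorems 1 and 3

Our constructions use the following fact. If the conditional law of a random sign $s$ given $Z$ depends only on $|Z|$, then $Zs\sim F$, because $F$ is symmetric.

**Lemma 2.** *Let $q,g$ be $[0,1]$-valued functions of $Y$ with $\mathrm E[Yq]\le1$. Put $\Delta=\mathrm E[Yqg]$ and $\varepsilon=\Delta\sqrt p/120$, and suppose $\varepsilon\le1/2$. For every estimator $v$, some population in $\mathcal P^{\max}(T)$ satisfies*
$$\mathrm P(l_0(v)\ge\varepsilon)\ge\tfrac14\exp(-n\mathrm E[qg^2]).$$

*Proof.* Since $T\ge6$, some convex combination $q_0$ of $q/2$ and $1/2$ has $\mathrm E[Yq_0]=3$. Let $q_1=q_0+qg/2\le1$.

Split the coordinates into blocks of sizes $p_1=2\lfloor p/3\rfloor$ and $p_2=p-p_1$, so that $2/5\le p_1/p\le2/3$. Fix $u\in\{\pm1\}^{p_1}$ with sum zero. Under $P_j$, for $j=0,1$, the first block is $Z\mathbf 1$ with conditional probability $q_j$ given $Z$, and is $Zu$ otherwise. The second block is $Z'\mathbf 1$ for an independent $Z'\sim F$.

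The first block has covariance matrix $a_j\mathbf 1\mathbf 1^\top+(1-a_j)uu^\top$, where $a_0=3/T$ and $a_1=a_0(1+\Delta/6)$. Hence the weight $w^{(j)}$ equals $(p_1a_j)^{-1/2}$ on the first block and $p_2^{-1/2}$ on the second. The diagonal entries of $\tilde\Sigma$ are $1/(p_1a_j)$ and $1/p_2$. Both are less than $T/p$, so $P_j\in\mathcal P^{\max}(T)$.

Since $\Delta\le1$,
$$\Big\|\Pi\log\frac{w^{(0)}}{w^{(1)}}\Big\|=\frac12\sqrt{\frac{p_1p_2}p}\log\Big(1+\frac\Delta6\Big)\ge\frac{\sqrt{2p}}6\cdot\frac\Delta7\ge4\varepsilon.$$
If $l_0(v)<\varepsilon$ under $P_j$, then $\|\Pi\log(v/w^{(j)})\|<2\varepsilon$, because $|\log(1+z)|\le2|z|$ for $|z|\le1/2$. No value of $v$ satisfies this for both $j$.

Revealing $Z$ and the choice between $\mathbf 1$ and $u$ can only increase the Kullback–Leibler divergence. Therefore
$$\mathrm{KL}(P_1\|P_0)\le\mathrm E\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\mathrm E[qg^2],$$
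with $0/0=0$. By the Bretagnolle–Huber inequality [14, Section 2.4], the two error probabilities of any test between $P_0^n$ and $P_1^n$ sum to at least $\frac12e^{-n\mathrm{KL}}$. The claim follows. ∎

For Theorem 1, take $q=q_*$ and $g=t(Y\wedge L)/L$, where $L=n/\sqrt p$ and $t=\min(1,1/r)$. By (5),
$$\Delta\sqrt p=tr=\min(r,1),\qquad n\mathrm E[qg^2]\le nt^2K(L)/L^2=t^2r\le1.$$

For Theorem 3, take $q=q_*$ and the constant $g=120\varepsilon/\sqrt p$. Then $\Delta=g$, and (6) gives $\mathrm Eq_*\le1/y_*\le1/(2T\log T)$. Both theorems are proved. ∎

### 5.4 Lower bound of Theorem 2

We hide one parameter in the sign of each coordinate. The parameters affect an observation only when $|Z|$ is large.

In Steps 1–5 we assume that $p$ is even or $T\le\sqrt p$, and we use only $T>2$. Fix $\gamma\in(0,1/2)$ and $B>0$. All error terms are uniform in the parameter $\theta$ introduced below.

*Step 1: near equality in (9).* Let $J=1$ if $Y>\lambda$ and $J=0$ if $Y<\lambda$. If $Y=\lambda$, let $J$ be an independent Bernoulli variable. In this subsection put
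$$U=J\max\{\gamma Y,(Y-\lambda)/2\}.$$
As $\lambda$ runs from $0$ to $\infty$, $\mathrm EU$ decreases from $T/2>1$ to $0$, and the randomization fills its jumps. So we can choose $\lambda>0$ and the Bernoulli probability so that $\mathrm EU=1$. On $\{J=1\}$,
$$\gamma Y\le U\le Y/2,\qquad 0\le U-(Y-\lambda)/2\le\min(U,\gamma Y).$$
Hence $\mathrm E[YJ]\le1/\gamma$ and
$$\mathrm E[U(Y-U)]=\lambda+\tfrac14\mathrm E(Y-\lambda)_+^2-\mathrm E\Big[J\Big(U-\frac{Y-\lambda}2\Big)^2\Big]\ge V-2\gamma\,\mathrm E[U(Y-U)].$$
As in (9), we also have $\mathrm E[U(Y-U)]\le V$.

By (2), there are $\Lambda_n=o(\sqrt{nV})$ with $\mathrm E[Y^2;Y>\Lambda_n]=o(V)$. Put $H=\mathrm E[U(Y-U);Y\le\Lambda_n]$ and $\rho=\sqrt{pH/n}$. Then
$$\Big(\frac1{1+2\gamma}-o(1)\Big)V\le H\le V,\qquad\rho\to0.\tag{10}$$

*Step 2: the populations.* On $\{J=1\}$ define
$$c=\sqrt{U/Y}\in[\sqrt\gamma,1/\sqrt2],\qquad h=Yc(1-c^2)1\{Y\le\Lambda_n\},$$
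and put $c=h=0$ elsewhere. Then
$$\mathrm E[Yc^2]=1,\qquad\mathrm E[Ych]=\mathrm E\frac{h^2}{1-c^2}=H.\tag{11}$$
Let $\theta\in[-\vartheta,\vartheta]^p$ with $\vartheta=B/\sqrt{nH}$. Then $\|H\theta\|\le B\rho$ and $h\vartheta\le\Lambda_n\vartheta\to0$. Since $\mathrm E[Yh]\le H/\sqrt\gamma$, we also have
$$\vartheta\,\mathrm E[Yh^2]=o(H).\tag{12}$$

Given $(Z,J)$, draw a sign vector $s$ as follows.

- If $J=1$, the signs are independent with means $m_i=c+h\theta_i$. These lie in $(-1,1)$ for large $n$.
- If $J=0$ and $p$ is even, $s$ is a fixed sign vector $u$ with sum zero.
- If $J=0$ and $p$ is odd, the signs are independent with mean zero.

Let $P_\theta$ be the law of $x=\sqrt{T/p}\,Zs$. Each standardized coordinate has law $F$.

*Step 3: their weights.* The covariance matrix is
$$\Sigma_\theta=\Gamma+\frac1p\mathrm E\big[YJ\{mm^\top+\operatorname{diag}(1-m_i^2)\}\big].$$
Here $\Gamma=\beta uu^\top$ for even $p$ and $\Gamma=\beta I$ for odd $p$, with $\beta=\mathrm E[Y(1-J)]/p$. In the odd case $\beta\le p^{-1/2}$. So in both cases $\Gamma\mathbf 1$ is an $o(1)$ multiple of $\mathbf 1$.

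Write $\bar\theta=\mathbf 1^\top\theta/p$. By (11),
$$\frac1p\mathrm E[YJmm^\top]\mathbf 1=(1+H\bar\theta)\mathbf 1+H\theta+\mathrm E[Yh^2]\bar\theta\,\theta,$$
$$\frac1p\mathrm E[YJ(1-m_i^2)]=\frac1p\mathrm E[YJ(1-c^2)]-\frac{2H+\mathrm E[Yh^2]\theta_i}p\,\theta_i.$$
Together with (12), these give a scalar $\alpha_\theta=1+o(1)$ such that
$$\|\Sigma_\theta\mathbf 1-\alpha_\theta\mathbf 1-H\theta\|=o(\rho).$$
Apply Lemma 1 to $A=\Sigma_\theta/\alpha_\theta$. The weight of $P_\theta$ is $\alpha_\theta^{-1/2}(\mathbf 1+\delta)$, where
$$\|\delta\|=O(\rho),\qquad\|(I+A)\delta+H\theta\|=o(\rho).$$
In particular $P_\theta\in\mathcal P^{\max}((1+o(1))T)$.

Let $Q$ be the orthogonal projection onto $\{\mathbf 1,u\}^\perp$ for even $p$, and let $Q=\Pi$ for odd $p$. Then $\|Q\Gamma\|=o(1)$. Also $\|Qm\|\le\Lambda_n\vartheta\sqrt p$ and $\|m\|\le\sqrt p$. Hence
$$\|Q\Sigma_\theta\|\le\|Q\Gamma\|+(\Lambda_n\vartheta+1/p)\,\mathrm E[YJ]=o(1).$$
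It follows that
$$\|Q\delta+HQ\theta\|=o(\rho).\tag{13}$$

*Step 4: reduction to estimating $\theta$.* Rescale a given estimator so that $v=\mathbf 1+a$ with $a\perp\mathbf 1$. This does not change $l_0=l_0(v)$. Let $\hat a$ be the projection of $-Qa$ onto the centered ball of radius $B\rho$, which contains $HQ\theta$. We claim that, uniformly in $v$,
$$\|\hat a-HQ\theta\|\le(1+o(1))\frac{l_0}{1+l_0}+o(\rho).\tag{14}$$
If $l_0\ge\sqrt\rho$, this holds for large $n$ because the left side is at most $2B\rho$.

If $l_0<\sqrt\rho$, there is $t>0$ with $\|t(\mathbf 1+a)-(\mathbf 1+\delta)\|\le(1+\|\delta\|)l_0$. The component along $\mathbf 1$ shows that $t=1+o(1)$. Applying $Q$ gives $\|Qa-Q\delta\|\le(1+o(1))l_0+o(\rho)$. Now (14) follows from (13).

*Step 5: the information bound.* Give the $\theta_i$ independent priors with density $\vartheta^{-1}\cos^2(\pi\theta_i/(2\vartheta))$ on $[-\vartheta,\vartheta]$. This density has Fisher information $\pi^2/\vartheta^2=\pi^2nH/B^2$.

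Allow the estimator to see $(Z,J,s)$ for each observation. The likelihood is then smooth and positive in $\theta$. By (11), one observation has Fisher information $\mathrm E[h^2/(1-m_i^2)]=(1+o(1))H$ for $\theta_i$.

The van Trees inequality [4] bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior information and the expected sample information. Apply it to $\hat a_i/H$, conditionally on the other parameters, and sum over $i$. This gives
$$\mathrm E\|\hat a-H\theta\|^2\ge\frac{\rho^2}{1+\pi^2/B^2+o(1)},$$
where the expectation includes the prior. Since $\hat a=Q\hat a$ and $I-Q$ has rank at most two,
$$\mathrm E\|\hat a-H\theta\|^2-\mathrm E\|\hat a-HQ\theta\|^2\le2H^2\vartheta^2=2B^2\rho^2/p=o(\rho^2).$$
Combine these bounds with (14), Minkowski's inequality and (10). Let $n\to\infty$, and then let $B\to\infty$ and $\gamma\to0$. For every fixed $\eta>0$ we obtain
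$$\inf_v\sup_{\mathcal P^{\max}((1+\eta)T)}R_0(v)\ge(1-o(1))\frac{pV}n.\tag{15}$$
The argument also covers randomized estimators.

*Step 6: removing the restrictions.* Write $V=V(T)$. From (1), $a^2V(T)\le V(aT)\le V(T)$ for $0<a\le1$. Hence the hypotheses of Theorem 2 persist when $T$ is multiplied by a factor $a\le1$ that is bounded away from zero. Apply (15) to $T/(1+\eta)$ and let $\eta\to0$. This proves the lower bound when $p$ is even or $T\le\sqrt p$.

If $p$ is odd and $T>\sqrt p$, let $k$ be the least odd integer with $k\ge\sqrt p$. Use the construction in the even dimension $p-k$, with $T(p-k)/p$ in place of $T$. Append $k$ coordinates equal to one independent $Z'\sim F$. They have $\tilde\sigma_{ii}=1/k<T/p$. They carry no information on $\theta$, leave the other weights unchanged, and cannot decrease $l_0$. Since $k=o(p)$, the same bound holds. Splitting into subsequences completes the proof. ∎

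### 5.5 Proof of Corollary 1

Put $T=Mp$. Part (a) follows from Theorem 3.

For (b), we show that $V\sim K\sim2T\log T$ as $T\to\infty$. Fix $\eta\in(0,1)$. The bound $\mathrm P(\chi_3^2>t)\le C_\eta e^{-t/(2+\eta)}$ gives $K\le(2+\eta+o(1))T\log T$. If $\lambda\le(2-\eta)T\log T$, then
$$\mathrm E(Y-\lambda)_+^2\ge T^2\,\mathrm P\big(Z^2\ge(2-\eta)\log T+1\big)=T^{1+\eta/2-o(1)}.$$
Hence $V\ge(2-\eta)T\log T$ for large $T$, and the claim follows from $V\le K$.

Since $pV/n\to0$, we have $\kappa\sqrt{nV}=A_nT\log T$ with $A_n\to\infty$. The left side of (2) is therefore $O(T^{2-A_n/4})$, and (2) holds. Theorem 2 and $R_0\le R$ now show that all the risks in (b) are asymptotic to $2pT\log T/n$. This argument applies to either class whenever $p,T\to\infty$ and $pT\log T/n\to0$.

For (c), suppose $p^2(\log p)^2/n\to0$. Treating $p\ge n^{1/4}$ and $p<n^{1/4}$ separately shows that $n/(pT\log T\log n)\to\infty$, so (3) holds. If instead $n=O(p^2(\log p)^2)$, then $n/(pT\log T)=O(\log n)$, and (3) fails for small $c$. ∎

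## 6 Discussion

When the copula is free, the variance of the index can be carried by a rare event on which all the variables are large. For normal margins this event can have probability of order $1/(T\log T)$, which is the source of the logarithm. Knowing the marginal law does not help in the worst case: the sample weight ignores it and still attains the threshold.

The singularity of our least favourable populations is inessential for normal margins. One may replace each $x_i$ by $\sqrt{1-\zeta}\,x_i+\sqrt{\zeta\sigma_{ii}}\,\xi_i$, with independent standard normal $\xi_i$. This preserves the margins, produces a smooth positive density, and cannot increase the information. For sufficiently small $\zeta=\zeta_n>0$, the change in the weights is negligible.

Our lower bounds do not concern the smaller, jointly normal model. Normality of all triples already removes the logarithm. Indeed, $\mathrm E\|Gx\|^2=\sum_{i,j,k}\mathrm E[x_i^2x_jx_k]$ then takes its Gaussian value, and (8) gives $R(\hat w)\le p(\operatorname{tr}\tilde\Sigma+1)/n$. We do not know whether normality of all pairs suffices.

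Finally, the objective weight is proportional to the equal risk contribution portfolio [8]. The results for $l_0$ therefore apply to the estimation of that portfolio as well.

## References

[1] Bando, T., Sei, T. and Yata, K. Consistency of the objective general index in high dimensional settings, extended abstract. https://www.math.tsukuba.ac.jp/~aoshima-lab/abst_2019/sei.pdf

[2] Bando, T., Sei, T. and Yata, K. (2022). Consistency of the objective general index in high-dimensional settings, *J. Multivariate Anal.*, **189**, 104938.

[3] Bernard, C., Rüschendorf, L. and Vanduffel, S. (2017). Value-at-risk bounds with variance constraints, *J. Risk Insur.*, **84**, 923–959.

[4] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

[5] Marshall, A. W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums, *Numer. Math.*, **12**, 83–90.

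[6] Louart, C. and Tan, S. (2026). Universal concentration for sums under arbitrary dependence, Preprint, arXiv:2601.03518.

[7] Melnick, E. L. and Tenenbein, A. (1982). Misspecifications of the normal distribution, *Amer. Statist.*, **36**, 372–373.

[8] Maillard, S., Roncalli, T. and Teïletche, J. (2010). The properties of equally weighted risk contribution portfolios, *J. Portfolio Manag.*, **36** (4), 60–70.

[9] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22**, 1679–1706.

[10] Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities, *Theory Probab. Appl.*, **30**, 143–148.

[11] Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk, *J. Risk*, **2** (3), 21–41.

[12] Sei, T. (2016). An objective general index for multivariate ordered data, *J. Multivariate Anal.*, **147**, 247–264.

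[13] Sei, T. (2018). Inconsistency of diagonal scaling under high-dimensional limit: a replica approach, Preprint, arXiv:1808.05781.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer.

[15] Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities, *J. Multivariate Anal.*, **102**, 1344–1360.
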